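\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\bW{\mathbf{W}}
\def\bG{\mathbf{G}}
\def\bM{\mathbf{M}}
\def\T{\intercal}
\def\one{\mathbf{1}}
\def\dK{d_{\mathrm{Kol}}}
\def\dW{d_{\mathrm{Was}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\CVaR}{CVaR}
\allowdisplaybreaks

\title{Ergodic-Risk at Finite Horizons:\\ Sharp Limit Theorems Uniformly over Linear Policies}
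\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodic-risk control replaces the accumulated uncertainty of a quadratic functional by its Gaussian limit, which Talebi and Li established for one stabilizing policy at a time. This paper determines the exact order of the worst-case error of that replacement. Fix any noise law with a finite fourth moment. Over all closed loops with $n$ states and spectral radius at most $1-\delta$, the Kolmogorov and Wasserstein errors at horizon $t$ are of order $\min\{1,\sqrt{n/(\delta t)}\}$ plus an explicit tail term of the noise. The lower bound matches once $t$ and $n/\delta$ exceed a constant. No norm or condition number of the system enters, and neither a noise density nor controllability is needed. Without a stability margin, a Gaussian quadratic form takes the place of the normal law. For every non-Gaussian noise, we show that it is uniformly accurate over all stabilizing policies if and only if $t/n^2\to\infty$. As an application, the asymptotic variance constraint certifies a finite-horizon Conditional Value-at-Risk constraint for all policies with a given margin at once.
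\end{abstract}

\begin{IEEEkeywords}
\textit{Ergodic-risk; Linear Quadratic Regulator (LQR); Heavy-tailed Noise; Berry--Esseen Bounds; Uniform Limit Theorems; Constrained Policy Optimization}
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A risk constraint should describe the closed loop over the horizon on which the controller runs. When the constraint comes from a limit theorem, policy optimization adds a further requirement. The optimizer ranges over all admissible gains, so the limit has to be accurate for all of them simultaneously.

Talebi and Li \cite{TL,TLext} proposed such a constraint for linear systems with heavy-tailed noise, where the exponential criterion of \cite{whittle} is unavailable; see \cite{tsiamis} for an earlier constraint on predictive variance. They sum the unpredictable parts of a quadratic risk functional into a martingale $S_t$. Their main result \cite[Theorem 4]{TL} states that $S_t/\sqrt t$ is asymptotically normal. It concerns a fixed stabilizing gain, and assumes a controllable closed loop and noise with a density component and a finite fourth moment. It gives no rate of convergence.

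For a fixed system much is known. Asymptotic normality can also be obtained from the theory of martingales and linear processes \cite{HH,PS}, and \cite{SCM} proves it for the cumulative optimal LQR cost. When the summands have more than two moments, which here generally requires more than four noise moments, Jirak \cite{J16,J26} obtains the optimal power of $t$. The constants there depend on the dependence coefficients of the process and on its limiting variance. The spectral radius does not control these quantities, because a stable matrix can have arbitrarily large transients. For quadratic forms in independent scalar variables, the limit theorem of \cite{deJong} is quantified in \cite{GT,PrS}, with at least six moments when a diagonal is present. Approximations that remain valid near a unit root have been developed for inference in autoregressions of fixed dimension \cite{Mik,HD}.

This paper asks how long the horizon must be for the ergodic-risk to be accurate in the worst case over systems and policies (Section~\ref{sec:setup}). For $n$ states, spectral radius at most $1-\delta$, and a generic noise sample $W$, we prove that the worst-case error has exact order
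\[
\min\Big\{1,\sqrt{\frac{n}{\delta t}}\Big\}
+\E\Big[|W|^4\min\Big\{1,\frac{|W|^2}{\sqrt t}\Big\}\Big],
\]
with constants that depend only on the noise law (Section~\ref{sec:margin}). The central limit theorem of \cite{TL} therefore holds uniformly exactly when $t\gg n/\delta$. We then remove the margin, and show that a Gaussian quadratic form approximates $S_t$ over the whole stabilizing set exactly when $t\gg n^2$, for every non-Gaussian noise (Section~\ref{sec:nomargin}). Finally, we turn the first result into a finite-horizon guarantee for the constrained control problem (Section~\ref{sec:cocp}).

The new content is the uniform bounds and their converses; several ingredients have clear antecedents. Tail terms of the above kind are classical for independent sums \cite{Hall}. Our normal approximation uses Stein's method with a concentration argument in the style of \cite{CGS}. It gives a spectral bound of the type in \cite{GT}, but for vector noise with only four moments. The comparison with a Gaussian form is the replacement argument of \cite{Rotar,MOO}. On the system side we use orthonormal rational bases \cite{NG} and a polynomial of Hal\'asz \cite{Halasz}, the latter in the way K\'os \cite{Kos} used it for exponential sums; see also \cite{Erd}. As in \cite{TL}, all policies are linear and time invariant.

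\section{Finite-Horizon Ergodic-Risk and Problem Setup}\label{sec:setup}

We study the system
\begin{equation}\label{eq:dyn}
X_{t+1}=AX_t+BU_t+HW_{t+1},\qquad U_t=KX_t,\qquad t\ge0,
\end{equation}
with $X_t\in\R^n$, $U_t\in\R^m$ and $W_t\in\R^d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\rho(\cdot)$ for the spectral radius.

\begin{assumption}\label{as:noise}
The $W_t$ are i.i.d.\ copies of a vector $W$ with $\E W=0$, $\E WW^\T=I$ and $\E|W|^4<\infty$. The initial state is independent of the noise and has mean zero and covariance $\Sigma_0$.
\end{assumption}

The identity covariance is only a normalization, since any other covariance can be absorbed into $H$. The kurtosis of the noise is $\nu\coloneqq\sup_{|v|=1}\E(v^\T W)^4$. With $A_K\coloneqq A+BK$ and $0<\delta\le1$, let
\[
\cS\coloneqq\{K:\rho(A_K)<1\},\qquad
\cS_\delta\coloneqq\{K:\rho(A_K)\le1-\delta\}.
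\]
For $K\in\cS$ the stationary covariance is $\Sigma_K=\sum_{k\ge0}A_K^kHH^\T(A_K^k)^\T$.

\subsection{The Ergodic-Risk Criterion as a Quadratic Form}

Let $g(x,u)=x^\T Q^cx+u^\T R^cu$ with $Q^c,R^c\succeq0$, and put $Q_K^c\coloneqq Q^c+K^\T R^cK$ and $\F_t\coloneqq\sigma(X_0,W_1,\dots,W_t)$. Following \cite{TL}, define
\[
C_j\coloneqq g(X_j,U_j)-\E[g(X_j,U_j)\mid\F_{j-1}],\qquad
S_t\coloneqq\sum_{j=1}^tC_j,\qquad
N_t\coloneqq\sum_{j=1}^t\E[C_j^2\mid\F_{j-1}].
\]
The ergodic-risk criterion $C_\infty$ is the limit in law of $S_t/\sqrt t$. Introduce
\[
G_k\coloneqq2H^\T Q_K^cA_K^kH,\qquad
\xi_j\coloneqq\tfrac12(W_j^\T G_0W_j-\tr G_0),\qquad
\ell_j\coloneqq2H^\T Q_K^cA_K^jX_0 .
\]
Expanding the square and solving \eqref{eq:dyn} gives
\begin{equation}\label{eq:C}
C_j=\xi_j+2W_j^\T H^\T Q_K^cA_KX_{j-1}
=\xi_j+\ell_j^\T W_j+\sum_{i=1}^{j-1}W_j^\T G_{j-i}W_i .
\end{equation}
Stack $W_1,\dots,W_t$ into $\bW\in\R^{td}$. Let $\bG_t$ be the symmetric block matrix with zero diagonal blocks and with $(j,i)$ block $G_{j-i}$ for $j>i$. Then
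\begin{equation}\label{eq:S}
S_t=\sum_{j=1}^t(\xi_j+\ell_j^\T W_j)+\tfrac12\bW^\T\bG_t\bW .
\end{equation}
The terms on the right of \eqref{eq:C} are uncorrelated, so
\begin{equation}\label{eq:EC}
\E C_j^2=\E\xi_1^2+\E|\ell_j|^2+\sum_{k=1}^{j-1}\|G_k\|_F^2 .
\end{equation}
Accordingly we set
\[
\sigma_t^2\coloneqq t\,\E\xi_1^2+\sum_{k=1}^{t-1}(t-k)\|G_k\|_F^2,
\qquad
\gamma_N^2(K)\coloneqq\E\xi_1^2+\sum_{k\ge1}\|G_k\|_F^2\quad(K\in\cS).
\]
The first is the variance of $S_t$ when $X_0=0$. The second equals $\E\xi_1^2+4\tr[Q_K^cHH^\T Q_K^c(\Sigma_K-HH^\T)]$, which is the asymptotic conditional variance of \cite{TL}.

Throughout, $Z$ is standard normal and $d_\star$ stands for either of the distances
\[
\dK(F,F')\coloneqq\sup_z|\P(F\le z)-\P(F'\le z)|,\qquad
\dW(F,F')\coloneqq\sup_{\mathrm{Lip}(h)\le1}|\E h(F)-\E h(F')| .
\]
Tails are measured by
\[
\omega(x)\coloneqq\min\{x^2,|x|^3\},\qquad
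\psi_t(Y)\coloneqq t\,\E\,\omega(Y/\sqrt t)=\E\big[Y^2\min\{1,|Y|/\sqrt t\}\big].
\]
We have $\omega(x+y)\le8\omega(x)+8\omega(y)$ and $\psi_t(Y)\ge\psi_1(Y)/\sqrt t$. Also $\psi_t(Y)\to0$ whenever $\E Y^2<\infty$.

\smallskip
\noindent\textbf{Problem.} For a given noise law, determine the order of the worst-case error
\[
\cE_t(n,\delta)\coloneqq\sup\ d_\star\Big(\frac{S_t}{\gamma_N(K)\sqrt t},\,Z\Big).
\]
The supremum is over all $(A,B,H,Q^c,R^c)$ with $n$ states, all $K\in\cS_\delta$ with $\gamma_N(K)>0$, and all initial laws with $\Sigma_0\preceq\Sigma_K$. The last condition admits both the zero and the stationary initial state.

\section{Uniform Limit Theorems for Quadratic Ergodic-Risk}\label{sec:main}

The analysis rests on two lemmas, proved in Section~\ref{sec:lemmas}. The first controls the shape of the sequence $G_k$ through the order and spectral radius of the closed loop alone.

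\begin{lemma}\label{lem:sys}
\begin{enumerate}[(i)]
\item If $K\in\cS_\delta$, then for all $t$,
\[
\|\bG_t\|^2\le\frac{8n}{\delta}\sum_{k\ge1}\|G_k\|_F^2,\qquad
\sum_{k\ge1}k\|G_k\|_F^2\le\frac{2n}{\delta}\sum_{k\ge1}\|G_k\|_F^2 .
\]
\item If $\rho(A_K)\le1$, then for all $t$,
\[
\sum_{k=1}^{t-1}\|G_k\|_F^2\le\frac{44n^2}{t}\sum_{k=1}^{t-1}(t-k)\|G_k\|_F^2 .
\]
\end{enumerate}
\end{lemma}

The second lemma concerns general variables of the form \eqref{eq:S}. Let each $f_j(W)$ be centered and square integrable. Let $\bM$ be a symmetric $td\times td$ matrix with zero diagonal blocks and block columns $\bM_j\in\R^{td\times d}$. Let $(\tilde W_j,\tilde f_j)$, $j\le t$, be independent centered Gaussian vectors with the covariances of $(W_j,f_j(W_j))$. Put
\[
F\coloneqq\sum_{j=1}^tf_j(W_j)+\tfrac12\bW^\T\bM\bW,\qquad
\tilde F\coloneqq\sum_{j=1}^t\tilde f_j+\tfrac12\tilde\bW^\T\bM\tilde\bW,\qquad
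\Lambda\coloneqq\max_j\|\bM_j\|_F+\sum_{j=1}^t\E\,\omega(f_j(W)).
\]

\begin{lemma}\label{lem:BE}
Suppose Assumption~\ref{as:noise} holds and $\E F^2\le4$. There is a constant $c_\nu$, depending only on $\nu$, such that:
\begin{enumerate}[(i)]
\item $d_\star(F,Z)\le c_\nu\big(\|\bM\|+\Lambda+|1-\E F^2|\big)$;
\item $|\E h(F)-\E h(\tilde F)|\le c_\nu\Lambda$ for every $h\in C^3(\R)$ with $|h''|\le1$ and $|h'''|\le1$.
\end{enumerate}
\end{lemma}

The law of $\tilde F$ is explicit. Stack the vectors $\mu_j\coloneqq\E[f_j(W)W]$ into $\mu$. Then $\sum_j\tilde f_j$ is $\mu^\T\tilde\bW$ plus an independent Gaussian variable, and $|\mu|^2+\frac12\|\bM\|_F^2\le\E F^2$. Diagonalizing $\bM$ gives, for $|u|\,\|\bM\|<1$,
\begin{equation}\label{eq:cum}
\log\E e^{iu\tilde F}=-\frac{u^2}{2}\E F^2+\sum_{q\ge3}\kappa_q(iu)^q,\qquad
\kappa_q\coloneqq\frac{\tr\bM^q}{2q}+\frac{\mu^\T\bM^{q-2}\mu}{2},\qquad
|\kappa_q|\le\|\bM\|^{q-2}\,\E F^2 .
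\end{equation}

\subsection{Policies with a Stability Margin}\label{sec:margin}

Our main result solves the problem of Section~\ref{sec:setup}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:noise} holds, and let $d_\star$ be either $\dK$ or $\dW$.
\begin{enumerate}[(i)]
\item Let $K\in\cS_\delta$ and $\gamma\coloneqq\gamma_N(K)>0$. For every $t\ge1$,
\begin{equation}\label{eq:upper}
d_\star\Big(\frac{S_t}{\gamma\sqrt t},Z\Big)
\le c_\nu\Big(\sqrt{\frac{n}{\delta t}}+\sqrt{\frac{\tau_0}{t}}+\psi_t(\xi_1/\gamma)\Big),
\end{equation}
where $c_\nu$ depends only on $\nu$. The initial state enters through $\tau_0\coloneqq\gamma^{-2}\sum_{j\ge1}\E|\ell_j|^2<\infty$, and $\tau_0\le2n/\delta$ if $\Sigma_0\preceq\Sigma_K$.

\item There are $c_1,c_2,c_3>0$, depending only on the law of $W$, such that
\begin{equation}\label{eq:exact}
c_1\le\frac{\cE_t(n,\delta)}{\min\{1,\sqrt{n/(\delta t)}\}+\psi_t(|W|^2)}\le c_2 .
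\end{equation}
The upper bound always holds, and the lower bound holds whenever $\min\{t,n/\delta\}\ge c_3$. In particular, for any sequences $n_t$ and $\delta_t$, we have $\cE_t(n_t,\delta_t)\to0$ if and only if $n_t/(\delta_tt)\to0$.

\item For every fixed $K\in\cS$ we have $S_t/\sqrt t\xrightarrow{d}C_\infty\sim\mathcal N(0,\gamma_N^2(K))$ and $\E S_t^2/t\to\gamma_N^2(K)$. Almost surely, $S_t/t\to0$ and $N_t/t\to\gamma_N^2(K)$. If $\gamma_N(K)=0$, then $S_t/\sqrt t\to0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Part (iii) is the qualitative statement of \cite[Theorem 4]{TL} without the density and controllability hypotheses. It is within reach of classical martingale theory and is included to make the comparison complete. It shows that $\gamma_M^2=\lim\E S_t^2/t$, for which $\gamma_N^2$ serves as an estimate in \cite{TL}, is equal to $\gamma_N^2$. The expansion $\sum_j\lambda_j^2\gamma_{v_j}^2$ given there for $\gamma_M^2$ omits covariances between eigendirections. For instance, if $A_K=0$, $H=I_2$ and $Q_K^c=\mathrm{diag}(1,2)$, it misses four times the covariance of the two squared noise coordinates.

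The bound \eqref{eq:upper} is unaffected by transient growth, by Jordan blocks, and by the size of $K$. Its constant is also independent of the noise dimension $d$. If $\E|W|^6<\infty$, then $\psi_t(|W|^2)=O(t^{-1/2})$, and the rate in \eqref{eq:exact} is simply $\min\{1,\sqrt{n/(\delta t)}\}$.
\end{remark}

\begin{proof}
Write $\tau\coloneqq n/\delta\ge1$.

\emph{Part (i).} Condition on $X_0$. By \eqref{eq:S}, $F=S_t/(\gamma\sqrt t)$ has the form considered in Lemma~\ref{lem:BE}, with $\bM=\bG_t/(\gamma\sqrt t)$ and $f_j(W_j)=(\xi_j+\ell_j^\T W_j)/(\gamma\sqrt t)$. Each $G_k$ occurs at most twice in a block column, up to transposition. Together with Lemma~\ref{lem:sys}(i), this gives
\begin{equation}\label{eq:Mbounds}
\|\bM_j\|_F^2\le\frac2t,\qquad \|\bM\|^2\le\frac{8\tau}{t},\qquad
0\le1-\frac{\sigma_t^2}{t\gamma^2}=\sum_{k\ge1}\frac{\min\{k,t\}\|G_k\|_F^2}{t\gamma^2}\le\min\Big\{1,\frac{2\tau}{t}\Big\}\le\sqrt{\frac{2\tau}{t}} .
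\end{equation}
Let $\bar\ell^{\,2}\coloneqq\sum_{j\le t}|\ell_j|^2/(t\gamma^2)$. If $\bar\ell\le1$, then conditionally on $X_0$,
\[
\E F^2\le4,\qquad |\E F^2-\sigma_t^2/(t\gamma^2)|\le3\bar\ell,\qquad
\sum_j\E\,\omega(f_j(W))\le8\psi_t(\xi_1/\gamma)+8\bar\ell .
\]
Lemma~\ref{lem:BE}(i) then bounds the conditional distance by a multiple of $\sqrt{\tau/t}+\bar\ell+\psi_t(\xi_1/\gamma)$. If $\bar\ell>1$, the conditional distance is at most $2+\bar\ell\le3\bar\ell$. Both distances are convex under mixtures and $\E\bar\ell\le\sqrt{\tau_0/t}$, so \eqref{eq:upper} follows.

Stability gives $\tau_0<\infty$. If $\Sigma_0\preceq\Sigma_K$, then
\begin{equation}\label{eq:init}
\E|\ell_j|^2\le\sum_{k\ge j}\|G_k\|_F^2 .
\end{equation}
Summing over $j$ and using Lemma~\ref{lem:sys}(i) gives $\tau_0\le2\tau$.

\emph{Part (ii), upper bound.} In part (ii), the constant $c>0$ and all implied constants depend only on the law of $W$. Put $\bar\psi_t\coloneqq\psi_t(|W|^2)$, so that $t^{-1/2}\lesssim\bar\psi_t$. The entries of $WW^\T-I$ span a finite-dimensional subspace $\mathcal V$ of $L^2$. By expansion in an orthonormal basis, every $Y$ in its unit ball satisfies $|Y|\lesssim1+|W|^2$ almost surely. Hence
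\begin{equation}\label{eq:env}
\psi_t(Y)\lesssim\bar\psi_t\qquad\text{for all }Y\in\mathcal V\text{ with }\E Y^2\le1 .
\end{equation}
This applies to $\xi_1/\gamma$. Moreover, \eqref{eq:EC} and \eqref{eq:init} give $\E S_t^2\le t\gamma^2$, so $\cE_t\le2$. The upper bound now follows from part (i).

\emph{Part (ii), lower bound.} We use the plant
\begin{equation}\label{eq:plant}
A=0,\quad B=I_n,\quad H=e_1v^\T,\quad Q^c=e_1e_1^\T,\quad R^c=0,\quad X_0=0,
\end{equation}
where $v\in\R^d$ is a unit vector. With $w_j\coloneqq v^\T W_j$ and $a_k\coloneqq e_1^\T K^ke_1$, we have
\begin{equation}\label{eq:scalar}
S_t=\sum_{j\le t}(w_j^2-1)+2\sum_{i<j\le t}a_{j-i}w_iw_j .
\end{equation}
Every sequence $a_k=\mathsf c^\T\mathsf A^k\mathsf b$ with $a_0=1$ and $\mathsf A$ of size at most $n$ arises from a gain with $\rho(A_K)=\rho(\mathsf A)$. Indeed, pad $\mathsf A,\mathsf b,\mathsf c$ with zeros to size $n$. Then take $K=T^{-1}\mathsf AT$, where the columns of $T$ are $\mathsf b$ followed by a basis of $\mathsf c^\perp$.

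Choose $v$ to be a coordinate vector that maximizes $\psi_t(w_1^2)$. Then $\psi_t(w_1^2)\gtrsim\bar\psi_t$. There are only $d$ choices, so the constants below are uniform in $v$.

We detect the error through characteristic functions. Fix $\beta\in\mathbb C$, $u_0>0$ and a smooth probability density $\vartheta$ supported in $[u_0,2u_0]$. The function $h(x)=\int\mathrm{Re}(\beta e^{iux})\vartheta(u)\,du$ is a Schwartz function, so $h'$ is bounded and integrable. Testing against $h$ shows that, for both distances and every $F$,
\begin{equation}\label{eq:test}
\inf_{u_0\le u\le2u_0}\mathrm{Re}\big[\beta(\E e^{iuF}-e^{-u^2/2})\big]\le c_{\beta,u_0}\,d_\star(F,Z).
\end{equation}

\emph{(a) The tail term.} We claim that, for all large $t$,
\begin{equation}\label{eq:lowa}
\bar\psi_t\lesssim\cE_t(n,\delta)+t^{-1/2}.
\end{equation}
If $w_1^2=1$ almost surely, this is immediate. Otherwise take $K=0$. Then $F=S_t/(\gamma\sqrt t)$ is a normalized sum of independent copies of $Y=(w_1^2-1)/\gamma$, and $Y\ge-1/\gamma$. For $u\in[1,2]$ put $x=uY/\sqrt t$ and $z=t\,\E[e^{ix}-1-ix+x^2/2]$. Then $|z|\lesssim\psi_t(Y)$ and
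\[
\E e^{iuF}=\Big(1+\frac{z-u^2/2}{t}\Big)^t=e^{-u^2/2}\big(1+z+O(|z|^2+t^{-1})\big).
\]
Now $\mathrm{Re}[(1+i)z]=t\,\E[(\cos x-1+x^2/2)+(x-\sin x)]$. The integrand is at least $c\,\omega(x)$ for $x\ge0$, and at least $-|x|^3/6$ for $x<0$. Since $Y$ is bounded below,
\[
\mathrm{Re}[(1+i)z]\ge c\,\psi_t(Y)-O(t^{-1/2}).
\]
The term $|z|^2$ is negligible for large $t$, because $\psi_t(Y)\to0$. So \eqref{eq:test} with $\beta=1+i$ gives $\psi_t(Y)\lesssim\cE_t+t^{-1/2}$. Since $\bar\psi_t\lesssim\psi_t(w_1^2)\lesssim\psi_t(Y)+t^{-1/2}$, this proves \eqref{eq:lowa}.

\emph{(b) The memory term.} Put $D=\lfloor\min\{t,\tau\}\rfloor$, which we may assume is at least $4$. Put $n'=\min\{n,D\}$ and $\delta'=n'/D\in[\delta,1]$. Take a cascade of $n'$ first-order lags,
\[
\mathsf A=(1-\delta')I+\delta'\mathsf J,\qquad \mathsf b=e_1,\qquad \mathsf c=(1,\dots,1)^\T,
\]
where $\mathsf J$ is the lower shift matrix. The resulting gain lies in $\cS_\delta$.

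By the binomial theorem, $a_k=\P(\mathcal T>k)$, where $\mathcal T$ is the time of the $n'$th success in Bernoulli$(\delta')$ trials. We have $\E\mathcal T=D$ and $\E\mathcal T^2\le2D^2$. Thus $0\le a_k\le1$ and $\sum_{k\ge0}a_k=D$, and the Paley--Zygmund inequality gives $a_k\ge1/8$ for $k\le D/2$. In particular $\gamma^2\asymp D$.

Here $\bM=M\otimes vv^\T$, where $M_{ij}=2a_{|i-j|}/(\gamma\sqrt t)\ge0$ for $i\ne j$. Bounding the row sums gives $\|\bM\|\lesssim\sqrt{D/t}\le1$. All $\mu_j$ are equal, so $\mu^\T\bM\mu\ge0$. There are at least $c\,tD^2$ triples $i<j<k\le t$ with $k-i\le D/2$. Therefore
\[
\kappa_3\ge\tfrac16\tr M^3\gtrsim\frac{tD^2}{(tD)^{3/2}}=\sqrt{D/t}.
\]
By \eqref{eq:cum}, for small $u>0$ the imaginary part of $\log\E e^{iu\tilde F}$ is $-\kappa_3u^3+O(u^5\sqrt{D/t})$. Also $|\E e^{iu\tilde F}|\ge1-u^2/2$. Hence there is $u_0>0$, depending only on the law of $W$, such that $-\mathrm{Im}\,\E e^{iu\tilde F}\gtrsim\sqrt{D/t}$ on $[u_0,2u_0]$.

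By Lemma~\ref{lem:BE}(ii), \eqref{eq:Mbounds} and \eqref{eq:env}, replacing $\tilde F$ by $F$ changes this quantity by $O(\bar\psi_t)$. So \eqref{eq:test} with $\beta=i$ gives
\begin{equation}\label{eq:lowb}
\sqrt{D/t}\lesssim\cE_t(n,\delta)+\bar\psi_t .
\end{equation}
Together, \eqref{eq:lowa} and \eqref{eq:lowb} yield $\sqrt{D/t}+\bar\psi_t\lesssim\cE_t+t^{-1/2}$. When $D$ exceeds a large enough constant, the term $t^{-1/2}$ is absorbed into the left side. This proves \eqref{eq:exact}.

The stated equivalence follows. Sufficiency uses $\bar\psi_t\to0$. For necessity, $\min\{t,n_t/\delta_t\}\to\infty$ along any subsequence on which $n_t/(\delta_tt)$ stays away from zero, so the lower bound applies there.

\emph{Part (iii).} By \eqref{eq:EC}, $S_t$ is a square-integrable martingale with $\E C_j^2\to\gamma_N^2(K)$. This gives the limit of $\E S_t^2/t$, and the martingale strong law gives $S_t/t\to0$. If $\gamma_N(K)>0$, asymptotic normality follows from part (i). If $\gamma_N(K)=0$, then $\sum_j\E C_j^2=\sum_j\E|\ell_j|^2<\infty$, so $S_t$ converges almost surely.

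Finally, with $L=2H^\T Q_K^cA_K$, equation \eqref{eq:C} gives
\[
\E[C_j^2\mid\F_{j-1}]=\E\xi_1^2+2\,\E[\xi_1W_1]^\T LX_{j-1}+|LX_{j-1}|^2 .
\]
Extend the noise to all integer times and put $\bar X_j=\sum_{k\ge0}A_K^kHW_{j-k}$. This process is stationary and ergodic, with mean zero and covariance $\Sigma_K$. The difference $X_j-\bar X_j=A_K^j(X_0-\bar X_0)$ decays geometrically. Birkhoff's theorem therefore gives $N_t/t\to\E\xi_1^2+\tr[L\Sigma_KL^\T]=\gamma_N^2(K)$ almost surely.
\end{proof}

\subsection{The Whole Stabilizing Set}\label{sec:nomargin}

By \eqref{eq:exact}, the worst-case error of the normal approximation over all of $\cS$ does not tend to zero, even for $n=1$. A uniform description is still possible if we keep the quadratic part of \eqref{eq:S}. Let $X_0=0$, and let $(\tilde W_j,\tilde\xi_j)$ be i.i.d.\ centered Gaussian vectors with the covariance of $(W_1,\xi_1)$. Define
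\[
\tilde S_t\coloneqq\sum_{j=1}^t\tilde\xi_j+\tfrac12\tilde\bW^\T\bG_t\tilde\bW,\qquad
\mathcal U_t(n)\coloneqq\sup\ \dW(S_t/\sigma_t,\ \tilde S_t/\sigma_t).
\]
The supremum is over all $(A,B,H,Q^c,R^c)$ with $n$ states and all $K\in\cS$ with $\sigma_t>0$. The law of $\tilde S_t$ depends on the noise only through its moments up to order four.

\begin{theorem}\label{thm:univ}
Suppose Assumption~\ref{as:noise} holds with $X_0=0$, and fix the law of $W$.
\begin{enumerate}[(i)]
\item There is $c_4$, depending only on the law of $W$, such that whenever $\rho(A_K)\le1$ and $\sigma_t>0$,
\[
\dW(S_t/\sigma_t,\ \tilde S_t/\sigma_t)\le c_4\big(n/\sqrt t+\psi_t(|W|^2)\big)^{1/3}.
\]
\item If $W$ is not Gaussian, then for every sequence $n_t$, we have $\mathcal U_t(n_t)\to0$ if and only if $n_t^2/t\to0$.
\item Let the system, weights and policy vary with $t$, subject to $\rho(A_K)\le1$, $\sigma_t>0$ and $n_t^2/t\to0$. Then $S_t/\sigma_t\xrightarrow{d}Z$ if and only if $\|\bG_t\|/\sigma_t\to0$.
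\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) allows eigenvalues on the unit circle, with arbitrary Jordan structure. Part (ii) shows that the threshold $n^2$ is the same for every non-Gaussian noise, including bounded noise and noise that matches many Gaussian moments. We do not claim that the exponent $1/3$ is sharp.
\end{remark}

\begin{proof}
\emph{Part (i).} Apply Lemma~\ref{lem:BE} with $\bM=\bG_t/\sigma_t$ and $f_j(W_j)=\xi_j/\sigma_t$, so that $\E F^2=1$. Lemma~\ref{lem:sys}(ii) gives $\|\bM_j\|_F^2\le88n^2/t$, and \eqref{eq:env} applies to $\sqrt t\,\xi_1/\sigma_t$. Hence
\begin{equation}\label{eq:Lam}
\Lambda\lesssim n/\sqrt t+\psi_t(|W|^2).
\end{equation}
Convolving a $1$-Lipschitz function with $\mathcal N(0,s^2)$, $s\le1$, changes it by at most $s$. The result has second and third derivatives bounded by $s^{-2}$. So $\dW(F,\tilde F)\le2s+c_\nu\Lambda s^{-2}$. If $\Lambda\le1$, take $s=\Lambda^{1/3}$. Otherwise use $\dW(F,\tilde F)\le2$.

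\emph{Part (ii).} Sufficiency follows from part (i). For necessity, suppose that $t/n^2$ is bounded along a subsequence, where $n=n_t$. Choose a unit vector $v$ such that $w=v^\T W$ is not Gaussian, and use the plant \eqref{eq:plant}.

Put $r=\lfloor n/3\rfloor$. The identity
\[
p_t(t\sin^2\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^6
\]
defines a polynomial $p_t$ of degree $3(r-1)\le n-2$. It satisfies $p_t(0)=1$ and, uniformly along the subsequence,
\begin{equation}\label{eq:decay}
0\le p_t(k)\le\min\{1,(t/(r^2k))^3\}\lesssim(1+k)^{-3},\qquad 0\le k\le t .
\end{equation}
For $\beta>0$ and $0<\varrho<1$, let $a_0=1$ and $a_k=\beta\varrho^kp_t(t-1-k)$ for $k\ge1$. This sequence is realized by a Jordan block of size $n-1$ with eigenvalue $\varrho$, together with one state with eigenvalue zero that adjusts $a_0$. It therefore comes from a stabilizing gain.

Let $\beta\to\infty$ and $\varrho\to1$ with $t$ fixed. By \eqref{eq:scalar}, $S_t/\sigma_t$ converges in $L^2$ to
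\[
\cH_t=\frac1{b_t}\sum_{\substack{i,j\ge0\\ i+j\le t-2}}p_t(i+j)\,w_{1+i}w_{t-j},\qquad
b_t^2=\sum_{k=0}^{t-2}(k+1)p_t(k)^2\asymp1 .
\]
Likewise $\tilde S_t/\sigma_t$ converges to the same form $\tilde\cH_t$ in standard normal variables. Thus $\mathcal U_t(n)\ge\dW(\cH_t,\tilde\cH_t)$.

Pass to a further subsequence along which $p_t(k)/b_t\to\pi_k$ for every $k$. Then $\pi_0>0$ and $0\le\pi_k\lesssim(1+k)^{-3}$. By \eqref{eq:decay}, the terms with $i+j>k_0$ have total $L^1$ norm $O(1/k_0)$. In the remaining terms, the indices $1+i$ and $t-j$ range over disjoint sets once $t$ is large. Hence $\cH_t$ and $\tilde\cH_t$ converge in $\dW$ to
\[
\cH=\sum_{i,j\ge0}\pi_{i+j}w_iw_j',\qquad
\tilde\cH=\sum_{i,j\ge0}\pi_{i+j}Z_iZ_j',
\]
where $w_i,w_j'$ are independent copies of $w$, and $Z_i,Z_j'$ are independent copies of $Z$. The coefficients are absolutely summable. It remains to show that the two laws differ.

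Suppose first that $\E|w|^q=\infty$ for some $q$. Since $\E[\cH\mid w_0,w_0']=\pi_0w_0w_0'$, Jensen's inequality gives $\E|\cH|^q=\infty$. All moments of $\tilde\cH$ are finite, so the laws differ.

Otherwise all moments of $w$ are finite. The normal law is determined by its moments, so there is a least integer $q\ge3$ with $\Delta\coloneqq\E w^q-\E Z^q\ne0$. The difference $\E[w_{i_1}\cdots w_{i_q}]-\E[Z_{i_1}\cdots Z_{i_q}]$ equals $\Delta$ if all the indices agree, and zero otherwise. Expanding the $q$th powers gives
\[
\E\cH^q-\E\tilde\cH^q
=\Delta\Big[2\,\E Z^q\sum_i\Big(\sum_j\pi_{i+j}^2\Big)^{q/2}+\Delta\sum_{i,j}\pi_{i+j}^q\Big].
\]
For odd $q$, this equals $\Delta^2\sum_{i,j}\pi_{i+j}^q>0$. For even $q$, we have $\Delta\ge-\E Z^q$ and $(\sum_j\pi_{i+j}^2)^{q/2}\ge\sum_j\pi_{i+j}^q$, so the bracket is positive. In both cases the laws differ. Thus $\limsup\mathcal U_t(n_t)\ge\dW(\cH,\tilde\cH)>0$.

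\emph{Part (iii).} Sufficiency follows from Lemma~\ref{lem:BE}(i) and \eqref{eq:Lam}. Conversely, if $S_t/\sigma_t\xrightarrow{d}Z$, then $\tilde S_t/\sigma_t\xrightarrow{d}Z$ by part (i). Since $\|\bM\|\le\sqrt2$, \eqref{eq:cum} shows that each moment of $\tilde S_t/\sigma_t$ is bounded in $t$. The moments therefore converge to those of $Z$, and $\kappa_4\to0$. As $\kappa_4\ge\|\bM\|^4/8$, we conclude that $\|\bG_t\|/\sigma_t\to0$.
\end{proof}

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sys}]
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_K$, with multiplicity. Fix a matrix position, and let $y_k$, $k\ge0$, be the entry of $G_{k+1}$ in that position. By Cramer's rule,
\[
Y(z)\coloneqq\sum_{k\ge0}y_kz^k=\frac{p(z)}{\prod_{i=1}^n(1-\lambda_iz)},\qquad\deg p<n .
\]

\emph{Part (i).} We work on the unit circle with normalized arc length, so that $\|Y\|_2^2=\sum_ky_k^2$. Put $\beta_i(z)=(z-\bar\lambda_i)/(1-\lambda_iz)$. The Takenaka--Malmquist functions
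\[
\varphi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\beta_i(z),\qquad j=1,\dots,n,
\]
are orthonormal \cite{NG}. They therefore span the $n$-dimensional space of rational functions of the above form. For $|z|=1$ we have $|\beta_i|=1$, and
\[
\Theta(z)\coloneqq\sum_j|\varphi_j(z)|^2=\sum_j\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}\le\frac{2n}{\delta}.
\]
Cauchy--Schwarz gives $|Y(z)|^2\le(2n/\delta)\|Y\|_2^2$. The lower triangular part of $\bG_t$ is a compression of a convolution operator, so $\|\bG_t\|\le2\sup_{|z|=1}\|\sum_{k\ge1}G_kz^k\|_F$. Summing over the entries proves the first inequality.

For the second, write $Y=\mathcal BV$ with $\mathcal B=\prod_i\beta_i$ and $V=p/\prod_i(z-\bar\lambda_i)$. On the circle, $z\mathcal B'/\mathcal B=\Theta$, and hence
\[
zY'\overline Y=\Theta|Y|^2+zV'\overline V .
\]
The function $V$ has its poles inside the disc and vanishes at infinity, so its Fourier series contains only negative powers of $z$. The average of $zV'\overline V$ is therefore at most $-\|V\|_2^2=-\|Y\|_2^2$. Averaging the identity gives $\sum_k(k+1)y_k^2\le(2n/\delta)\|Y\|_2^2$. Now sum over the entries.

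\emph{Part (ii).} The claim is trivial for $t\le8n^2$, so assume $t>8n^2$. Put $r=\lfloor t/(2n)\rfloor\ge t/(4n)$. We use the following result of Hal\'asz \cite{Halasz}; see also \cite[Section 1]{Erd}. For every $r\ge1$ there is a polynomial $q$ of degree at most $r$ with $q(0)=1$, $q(1)=0$, and $|q(z)|\le e^{2/r}$ for $|z|\le1$.

Set $P(z)=\prod_iq(\lambda_iz)=1-\sum_{l=1}^{nr}\alpha_lz^l$. Each factor $q(\lambda_iz)$ is $1-\lambda_iz$ times a polynomial of degree at most $r-1$. So $PY$ is a polynomial of degree less than $nr\le t/2$, and
\[
y_k=\sum_{l=1}^{nr}\alpha_ly_{k-l}\qquad\text{for }k\ge t/2 .
\]
By Parseval's identity, $1+\sum_l|\alpha_l|^2\le e^{4n/r}\le e^\theta$, where $\theta\coloneqq16n^2/t$. Let $E_k=\sum_{l\le k}y_l^2$. Cauchy--Schwarz gives $y_k^2\le(e^\theta-1)E_{k-1}$, that is, $E_k\le e^\theta E_{k-1}$ for $k\ge t/2$. Hence $E_{t-2-i}\ge E_{t-2}/e$ for all integers $0\le i\le1/\theta$, and
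\[
\sum_{k=1}^{t-1}(t-k)y_{k-1}^2=\sum_{k=0}^{t-2}E_k\ge\frac{E_{t-2}}{e\theta}.
\]
Sum over the entries and use $16e<44$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BE}]
In this proof, implied constants depend only on $\nu$. Put
\[
s_j^2=\E f_j(W)^2,\qquad \kappa=\|\bM\|+\max_j\|\bM_j\|_F,\qquad
\varepsilon=\|\bM\|+\Lambda+|1-\E F^2| .
\]
Then $\kappa\le\varepsilon$ and $\sum_js_j^2+\frac12\|\bM\|_F^2=\E F^2\le4$. Define
\[
b_j=\bM_j^\T\bW,\qquad \Delta_j=f_j(W_j)+W_j^\T b_j,\qquad F_j=F-\Delta_j .
\]
Since the diagonal blocks of $\bM$ vanish, $(F_j,b_j)$ does not depend on $W_j$.

\emph{Step 1: Moment estimates.} Let $L$ be a deterministic matrix with block columns $L_j$. Then $|L\bW|^2$ is the sum of the uncorrelated terms $|L_jW_j|^2$ and $2W_i^\T L_i^\T L_jW_j$, $i<j$. Minkowski's inequality gives $\E|L_jW_j|^4\le\nu\|L_j\|_F^4$. Therefore
\begin{equation}\label{eq:mom}
\Var|L\bW|^2\le\nu\sum_j\|L_j\|_F^4+2\|L^\T L\|_F^2,\qquad
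\E|L\bW|^4\le(\nu+3)\|L\|_F^4 .
\end{equation}
Consequently $\E|W_j^\T b_j|^3\lesssim\E|b_j|^3\lesssim\|\bM_j\|_F^3$. Next, $\E[f_j^2\one\{|f_j|\ge s_j/2\}]\ge\frac34s_j^2$ and $s_j\le2$, so $\E\,\omega(f_j(W))\ge\frac38s_j^3$. Altogether,
\begin{equation}\label{eq:third}
\sum_j\big(\E\,\omega(f_j(W))+s_j^3+\E|W_j^\T b_j|^3+\E|b_j|^3\big)\lesssim\Lambda .
\end{equation}

\emph{Step 2: Proof of (ii).} Replace $(W_j,f_j(W_j))$ by $(\tilde W_j,\tilde f_j)$ one index at a time, taking the Gaussian family independent of $\bW$. At step $j$, the increment $f_j(W_j)+W_j^\T b_j$ is exchanged for $\tilde f_j+\tilde W_j^\T b_j$, where $b_j$ is now computed from the hybrid sequence. Given the other variables, the two increments have the same mean and variance. The second-order Taylor remainder of $h$ at an increment $x$ is at most $\omega(x)$. The estimates \eqref{eq:mom} and \eqref{eq:third} hold for the hybrid sequences with $\nu$ replaced by $\max\{\nu,3\}$, and $\E|\tilde f_j|^3\lesssim s_j^3$. Summing over $j$ proves (ii).

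\emph{Step 3: A Stein identity.} Let $\E_j$ denote integration over $W_j$ alone. Put $D_j=f_j(W_j)+\frac12W_j^\T b_j$, so that $F=\sum_jD_j$ and $\E_jD_j=0$. Set
\[
v_j=\E_j[D_j\Delta_j]=s_j^2+\tfrac32\mu_j^\T b_j+\tfrac12|b_j|^2,\qquad
V=\sum_jv_j=\sum_js_j^2+\tfrac32\mu^\T\bM\bW+\tfrac12|\bM\bW|^2 .
\]
Then $\E V=\E F^2$. Since $|\mu_j|\le s_j$, \eqref{eq:mom} gives $\Var V\lesssim\kappa^2$. Thus $\E|1-V|\lesssim\varepsilon$. For $\phi\in C^1(\R)$ with $|\phi'|\le1$,
\begin{align*}
\E[\phi'(F)-F\phi(F)]={}&\E[(1-V)\phi'(F)]+\sum_j\E\big[v_j(\phi'(F)-\phi'(F_j))\big]\\
&-\sum_j\E\big[D_j(\phi(F)-\phi(F_j)-\Delta_j\phi'(F_j))\big].
\end{align*}
Introduce the vector $\zeta_j(w,b)=(f_j(w),s_j,w^\T b,b)\in\R^{d+3}$. Each of $D_j^2$, $\Delta_j^2$ and $|v_j|$ is at most $2|\zeta_j(W_j,b_j)|^2$. Let $\bW'$ be an independent copy of $\bW$, and put
\[
R_j=|\zeta_j(W_j',b_j)|,\qquad \osc(x,r)=\sup_{|u|\le r}|\phi'(x+u)-\phi'(x)| .
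\]
The triples $(W_j,F_j,b_j)$ and $(W_j',F_j,b_j)$ have the same law. Hence
\begin{equation}\label{eq:stein}
|\E[\phi'(F)-F\phi(F)]|\lesssim\varepsilon+\sum_j\E\big[R_j^2\osc(F_j,2R_j)\big].
\end{equation}
By $\E F^2\le4$ and \eqref{eq:third},
\begin{equation}\label{eq:R}
\sum_j\E R_j^2\lesssim1,\qquad \sum_j\E\,\omega(R_j)\lesssim\Lambda .
\end{equation}
For a $1$-Lipschitz $h$, the equation $\phi'(x)-x\phi(x)=h(x)-\E h(Z)$ has a solution with $|\phi'|\le1$ and $|\phi''|\le2$ \cite[Lemma 2.4]{CGS}. For this solution, $\osc(F_j,2R_j)\le4\min\{1,R_j\}$. So \eqref{eq:stein} and \eqref{eq:R} prove (i) for $\dW$.

\emph{Step 4: Reduction for $\dK$.} Put $\eta=\dK(F,Z)$, which we may assume is positive. For all $y\in\R$ and $r\ge0$,
\begin{equation}\label{eq:conc}
\P(|F-y|\le r)\le r+2\eta .
\end{equation}
Let $\phi_z$ be the bounded solution of $\phi_z'(x)-x\phi_z(x)=\one\{x\le z\}-\P(Z\le z)$. By \cite[Lemma 2.3]{CGS}, $|\phi_z|\le1$, $|\phi_z'|\le1$, and $x\phi_z(x)$ is increasing with total increase at most $1$. Hence $\phi_z'$ has total variation at most $2$.

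Consider the averages $\phi_\pm(x)=\int_0^1\phi_z(x\pm u\eta/2)\,du$. They are $C^1$, with $|\phi_\pm'|\le1$. Averaging the equation for $\phi_z$ gives
\[
\phi_+'(x)-x\phi_+(x)-\eta/2\le\one\{x\le z\}-\P(Z\le z)\le\phi_-'(x)-x\phi_-(x)+\eta/2 .
\]
Each $\phi_\pm'$ is a superposition of ramps of width $\eta/2$ with respect to the measure $d\phi_z'$. For either function, therefore,
\[
\osc(x,r)\le\min\{1,2r/\eta\}\int\one\{|x-y|\le r+\eta\}\,|d\phi_z'|(y).
\]
Inserting this in \eqref{eq:stein} and taking the supremum over $z$ yields
\[
\eta\lesssim\varepsilon+\sup_y\sum_j\E\big[R_j^2\min\{1,R_j/\eta\}\one\{|F_j-y|\le2R_j+\eta\}\big].
\]
Neither $R_j$ nor $F_j$ depends on $W_j$, and $\E_j\Delta_j^2\le(s_j+|b_j|)^2\le2R_j^2$. By Chebyshev's inequality, $\E_j\one\{|\Delta_j|\le2R_j\}\ge\frac12$. We may thus pass from $F_j$ to $F$ at the cost of a factor $2$:
\begin{equation}\label{eq:self}
\eta\lesssim\varepsilon+\sup_y\sum_j\E\big[R_j^2\min\{1,R_j/\eta\}\one\{|F-y|\le4R_j+\eta\}\big].
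\end{equation}

\emph{Step 5: Separating the weights from the indicator.} Let $\E'$ denote integration over $\bW'$. For $r\ge0$, put $T_r=\sum_j\E'(2R_j-r)_+^2$. We claim that $\Var T_r\lesssim\kappa^2$, uniformly in $r$.

With $b=\bM\bW$, we have $T_r=\chi(b)$, where
\[
\chi(b)=4\sum_j\E'\,\mathrm{dist}\big(\zeta_j(W_j',b_j),\{|\zeta|\le r/2\}\big)^2 .
\]
The squared distance to a centered ball has a $2$-Lipschitz gradient, of norm at most $2|\zeta|$. The map $\zeta_j(w,\cdot)$ is affine, and its linear part $J_w$ satisfies $\E J_W^\T J_W=2I$. By Cauchy--Schwarz, $\nabla\chi$ is $16$-Lipschitz and $|\nabla\chi(b)|^2\le128\sum_j\E'R_j^2$.

The vector $b^{(i)}=b-\bM_iW_i$ is independent of $W_i$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and a first-order expansion at $b^{(i)}$ give
\begin{align*}
\Var T_r&\le\sum_i\E\big(\chi(b)-\chi(b^{(i)})\big)^2
\lesssim\sum_i\Big(\E|\bM_i^\T\nabla\chi(b^{(i)})|^2+\E|\bM_iW_i|^4\Big)\\
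&\lesssim\E|\bM\nabla\chi(b)|^2+\kappa^2\sum_i\E|\bM_iW_i|^2+\sum_i\|\bM_i\|_F^4\lesssim\kappa^2 .
\end{align*}
This proves the claim. Consequently, for every event $\mathcal A$,
\begin{equation}\label{eq:dec}
\E[T_r\one_{\mathcal A}]\lesssim\P(\mathcal A)\,\E T_r+\kappa\sqrt{\P(\mathcal A)} .
\end{equation}

\emph{Step 6: Conclusion for $\dK$.} Fix $\theta\in(0,1)$, and split the sum in \eqref{eq:self} according to the size of $R_j$. The implied constants below do not depend on $\theta$.

The part with $R_j>1$ is $O(\Lambda)$, by \eqref{eq:R}. The part with $R_j\le\theta\eta$ is at most
\[
\theta\,\E[T_0\one\{|F-y|\le5\eta\}]\lesssim\theta(\eta+\kappa),
\]
by \eqref{eq:R}, \eqref{eq:conc} and \eqref{eq:dec}.

In the remaining part, $r<R_j\le2r$ for one of the values $r=2^k\theta\eta\le1$, $k\ge0$. For this $r$ we have $R_j^2\le(2R_j-r)_+^2$. The indicator in \eqref{eq:self} is then at most that of $\mathcal A_r=\{|F-y|\le9r/\theta\}$. This event depends only on $\bW$, and $\P(\mathcal A_r)\le11r/\theta$ by \eqref{eq:conc}. So this part is at most
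\[
\sum_r\E[T_r\one_{\mathcal A_r}]\lesssim\theta^{-1}\sum_r\big(r\,\E T_r+\kappa\sqrt r\big)\lesssim\theta^{-1}\varepsilon .
\]
The last step uses $\sum_rr(2R-r)_+^2\le16\,\omega(R)$ and \eqref{eq:R}.

We have shown that $\eta\lesssim\theta\eta+\varepsilon/\theta$. Choosing $\theta$ small, depending only on $\nu$, gives $\eta\lesssim\varepsilon$.
\end{proof}

\section{Finite-Horizon Guarantees for the Ergodic-Risk COCP}\label{sec:cocp}

The Ergodic-Risk Constrained Optimal Control Problem (COCP) of \cite{TL} minimizes the LQR cost $J(K)=\tr[(Q+K^\T RK)\Sigma_K]$ subject to $\gamma_N^2(K)\le\bar\beta$. We now relate this constraint to the risk incurred by time $t$. For $\alpha\in(0,1)$, the Conditional Value-at-Risk \cite{RU} is
\[
\CVaR_\alpha(Y)=\min_{y\in\R}\{y+\alpha^{-1}\E(Y-y)_+\}.
\]
Put $z_\alpha\coloneqq\CVaR_\alpha(Z)>0$. The asymptotic and finite-horizon optimal values are
\begin{align*}
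J^*(\bar\beta)&\coloneqq\inf\{J(K):K\in\cS_\delta,\ \gamma_N^2(K)\le\bar\beta\},\\
J_t^*(\bar\beta)&\coloneqq\inf\{J(K):K\in\cS_\delta,\ \CVaR_\alpha(S_t/\sqrt t)\le z_\alpha\bar\beta^{1/2}\}.
\end{align*}

\begin{corollary}
Suppose Assumption~\ref{as:noise} holds with $X_0=0$, and put
\[
\epsilon\coloneqq\frac{c_2}{\alpha z_\alpha}\Big(\sqrt{\frac n{\delta t}}+\psi_t(|W|^2)\Big).
\]
Then every $K\in\cS_\delta$ satisfies
\[
(1-\epsilon)z_\alpha\gamma_N(K)\le\CVaR_\alpha(S_t/\sqrt t)\le(1+\epsilon)z_\alpha\gamma_N(K).
\]
If $\epsilon<1$, then $J^*(\bar\beta/(1-\epsilon)^2)\le J_t^*(\bar\beta)\le J^*(\bar\beta/(1+\epsilon)^2)$ for every $\bar\beta\ge0$.
\end{corollary}

\begin{proof}
If $\gamma_N(K)=0$, then $S_t=0$. Otherwise, note that $\CVaR_\alpha$ is positively homogeneous and $\alpha^{-1}$-Lipschitz with respect to $\dW$, and apply the upper bound in \eqref{eq:exact}. The resulting inequalities place the finite-horizon feasible set between the two asymptotic ones.
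\end{proof}

The corollary allows $R^c\ne0$. Because it is uniform in $K$, it applies to any gain in $\cS_\delta$ that an optimization method returns.

As an example, consider Student noise with five degrees of freedom, as in the simulations of \cite{TL}. Here $\P(|W|^2>x)\asymp x^{-5/2}$ for large $x$, so $\psi_t(|W|^2)\asymp t^{-1/4}$. By \eqref{eq:exact}, when $n/\delta\ge c_3$, a small worst-case error $\epsilon$ in distribution is reached at a horizon of order $n/(\delta\epsilon^2)+\epsilon^{-4}$, and this order is necessary.

\section{Conclusions}

For every noise law with a finite fourth moment, we determined the worst-case accuracy of the ergodic-risk limit in terms of the state dimension, the stability margin and the horizon. The normal approximation is uniformly valid exactly when $t\gg n/\delta$. For non-Gaussian noise, the approximation by a Gaussian quadratic form is uniformly valid exactly when $t\gg n^2$, with no margin required. The sharp rate in the latter approximation, and analogues for nonlinear or adaptively updated policies, are left open.

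\end{document}
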